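# A Memory Lower Bound for Outlier-Robust Phase Retrieval on Arbitrarily Ordered Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust phase retrieval asks for a unit vector $x\in\mathbb R^d$, given $n$ Gaussian measurements $(a_i,\langle a_i,x\rangle^2)$ of which an $\epsilon$-fraction have been replaced. For small constant $\epsilon$, known algorithms reach any inverse-polynomial error from $\widetilde O(d)$ samples. Their guarantees do not depend on the order of the input, and they keep the input in memory.

We show that this much memory is necessary. Suppose that the corrupted samples arrive once, in arbitrary order. For $\epsilon\le 1/4$ and $n,M\ge d$, every algorithm with $M\le \epsilon^{C}d^2(d/n)^6$ bits of memory has error larger than $\epsilon$, where $C$ is a universal constant. The bound is unconditional, allows unlimited running time, and also holds for noiseless linear regression. For constant $\epsilon$ and $n=\widetilde O(d)$ it gives $\widetilde\Omega(d^2)$ bits, which is optimal up to logarithmic factors.

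Our adversary never observes the algorithm. It corrupts each sample independently and then sorts the samples into $O(\epsilon^{-4})$ groups. For small constant $\epsilon$, the same samples before sorting can be solved to any inverse-polynomial error with $\widetilde O(d)$ samples and $\widetilde O(d)$ bits.

## 1 Introduction

Phase retrieval is the task of reconstructing a signal from the magnitudes of linear measurements. In the real Gaussian model, the signal is a unit vector $x\in\mathbb R^d$, and a clean sample is a pair $(a,y)$ with $a\sim\mathcal N(0,I)$ and $y=\langle a,x\rangle^2$. The sign of $x$ cannot be identified, so the error of an estimate $z$ is
$$\mathrm{err}(z)=\min\{\|z-x\|,\|z+x\|\}.$$

The paper [1] introduced the version in which an adversary replaces an $\epsilon$-fraction of the pairs. For small constant $\epsilon$, it gives a nearly-linear time algorithm that reaches error $\Delta$ from $\widetilde O(d\log^2(1/\Delta))$ samples. Notably, $\Delta$ can be far smaller than $\epsilon$. The algorithm splits its input at random into batches and takes one robust gradient step per batch. Each step shrinks the error by a constant factor.

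Since each batch is used once, this resembles a streaming algorithm. However, the random split presupposes access to the whole input, which has at least $d^2$ entries. A streaming algorithm must take the samples in the order in which they come. We study what this costs.

**Definition 1.1** (One-Pass Algorithm). An algorithm with $M$ bits of memory has at most $2^M$ states. Its next state is an arbitrary measurable function of its current state, the current sample, the position in the stream, and a free random string. Samples are read as exact real numbers. The output is a function of the last state and the random string.

**Problem 1.2** (Outlier-Robust Phase Retrieval in Arbitrary Order). Draw $n$ independent clean samples. An adversary, who knows $x$ and the samples but not the algorithm's random string, replaces at most $\epsilon n$ of them and chooses the order of the resulting set. The algorithm reads this stream once and must output $z$ with $\mathrm{err}(z)\le\Delta$.

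For an algorithm that stores its input, this is exactly the problem of [1]. We ask the following question:

> *Can an algorithm with near-optimal sample size and much less than $d^2$ memory still reach error below the corruption level?*

### 1.1 Our Results and Contributions

The answer is no.

**Theorem 1.3** (Main, Informal). *Let $0<\epsilon\le1/4$ and $n,M\ge d$, and suppose that $M\le\epsilon^Cd^2(d/n)^6$ for a universal constant $C$. There is a distribution over instances of Problem 1.2 on which every one-pass algorithm with $M$ bits has error larger than $\epsilon$ with probability at least $0.9$.*

The formal version is Theorem 3.1. For constant $\epsilon$ and $n=\widetilde O(d)$, error $\epsilon$ therefore requires $\widetilde\Omega(d^2)$ bits. The theorem also covers vanishing corruption. For fixed $\gamma\in(0,1)$, with $d^{2-\gamma}$ bits and $d^{1+\gamma/7}$ samples, it applies whenever $d^{-\gamma/(7C)}\le\epsilon\le 1/4$.

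Two upper bounds, proved in Appendix B, put the theorem in context. The first shows that its memory bound is tight up to logarithms when $\epsilon$ is constant and $n=\widetilde O(d)$.

**Proposition 1.4.** *Let $\epsilon\le1/4$, $0<\Delta<1/2$ and $n\ge C'd$ for a universal constant $C'$. With unlimited running time, Problem 1.2 can be solved with probability $0.9$ using $O(d^2\log(d/\Delta))$ bits.*

The second shows that outliers alone do not cause the barrier.

**Proposition 1.5.** *There is a universal $\epsilon_0>0$ with the following property. Suppose the samples are i.i.d. from a distribution within total variation distance $\epsilon_0$ of the clean one, and let $0<\Delta<1/2$. Then a one-pass algorithm reaches error $\Delta$ with probability $0.9$ using $\widetilde O(d\log(1/\Delta))$ samples, $\widetilde O(d\log(1/\Delta))$ bits, and $\widetilde O(d)$ arithmetic operations per sample.*

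Our hard instance is obtained by sorting i.i.d. corrupted samples. So for a small constant $\epsilon$ and a suitable $n=\widetilde O(d)$, sorting the data into a constant number of groups raises the memory needed for error $\epsilon$ from $\widetilde O(d)$ to $\widetilde\Theta(d^2)$.

Our main conceptual contribution is this sorting adversary. Our main technical contribution is an information bound for short summaries of moment-matched data (Lemma 3.4). It allows constant signal strength, noiseless samples, and prior knowledge of the signal.

### 1.2 Our Approach and Techniques

For small $\epsilon$, the first two moments of the whole data set reveal the signal, whatever the outliers do. The adversary instead arranges that, at each moment, the *current* samples say little about the part of $x$ that is still unknown.

**Step 1: Sorting by Zero Crossings.** The adversary reveals $x$ one orthogonal component at a time. Let $u_j$ be the direction of the part that is unrevealed at stage $j$. A clean sample is released at the first stage at which $\langle a,u_j\rangle$ is nearly zero. A small fraction of outliers then restores the first three Gaussian moments along $u_j$, even conditionally on the label.

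As $j$ grows, $\langle a,u_j\rangle$ follows a rescaled Brownian motion. By the arcsine law, only an $O(\sigma)$-fraction of the samples are still waiting when the unrevealed part has norm $\sigma$. The adversary stops at $\sigma=1.2\epsilon$ and deletes the waiting samples. These deletions make room for the outliers.

**Step 2: Bounding the Growth of Information.** Suppose that the algorithm knows about $\alpha d$ bits of $u_j$ and has at most $\alpha^6d^2$ bits of memory. Ignoring factors that depend on $\epsilon$, we show that a block of $\Theta(d)$ samples adds only $O(\alpha^2d)$ bits. The exponent $2$ matters. A gain of order $\alpha d$ would allow exponential growth, as in the power method, and would say nothing beyond $d\log d$ samples.

To prove this, we draw $m$ replicas of $u_j$ from its posterior given the block. The next memory state is equally informative about all of them. If the replicas are nearly independent, an $M$-bit state can say only about $M/m$ bits about each. We prove near-independence after adding a weak Gaussian observation of $u_j$, which accounts for the direction that the replicas have in common.

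### 1.3 Related and Prior Works

**Robust Phase Retrieval.** After [1], Buna and Rebeschini [2] and Das and Batra [4] studied corrupted sampling vectors together with heavy-tailed noise. These works do not restrict memory.

**Streaming Robust Statistics.** Diakonikolas, Kane, Pensia and Pittas [6] gave robust estimators for means and linear regression with nearly linear memory, using $\widetilde O(d^2)$ i.i.d. corrupted samples for constant $\epsilon$. Proposition 1.5 follows their filtering scheme, with a Frobenius-norm estimate that reduces the sample size. For PCA on worst-case data, arbitrary and random orders are studied in [19] and [13], respectively.

**Memory Lower Bounds.** For clean i.i.d. Gaussian regression, Sharan, Sidford and Valiant [21] proved a memory-sample tradeoff. OpenAI [17] showed that $O(d^2)$ bits force $\Omega(d\log(1/\Delta))$ samples, even with exact labels. This gives an error floor of $e^{-O(n/d)}$. In our setting the floor is $\epsilon$, and it does not decay with $n$ within the range of the theorem.

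Dagan, Kur and Shamir [3] proved quadratic space bounds for finding approximate null vectors and for specially constructed linear prediction problems. Dudeja and Hsu [8] treated non-Gaussian component analysis when the signal strength vanishes with $d$. Recent bounds for detection problems, including robust mean testing, appear in [10, 14].

**Borrowed Techniques.** Hiding a direction by matching moments is due to Diakonikolas, Kane and Stewart [7]; see [5] for a version conditioned on labels. Successive orthogonalization of copies of the signal appears in [21, 17]. Posterior replicas are used in [18], whose bound for uncorrupted regression is of order $d$ per block, whereas we need $o(d)$. Removing correlations by a weak Gaussian observation is an idea from stochastic localization [9]. Stopping when the posterior becomes concentrated follows Raz [20].

### 1.4 Roadmap

Section 2 collects standard facts. Section 3 derives the main theorem from two lemmas. Section 4 constructs the adversary, and Section 5 proves the information bound. Section 6 lists open problems.

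## 2 Preliminary and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projection onto $V$. Densities on a sphere, and their $L^p$ norms, are taken with respect to the uniform probability measure. Logarithms are natural. We write $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information.

**Information.** We use the chain rule, data processing, Fano's inequality, and the next two facts.

**Lemma 2.1** (Donsker–Varadhan). *For probability measures $P,Q$ and $g\ge0$, we have $\mathbb E_Pg\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$.*

**Lemma 2.2** (I-MMSE, [11]). *Let $u$ be a random unit vector and let $Y_t=tu+B_t$, where $B$ is an independent standard Brownian motion in $\mathbb R^d$. Then*
$$I(u;Y_T)=\frac12\int_0^T\big(1-\mathbb E\|\mathbb E[u\mid Y_t]\|^2\big)\,dt.$$

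**Gaussian Facts.**

**Lemma 2.3** (Hypercontractivity, [16]). *If $z,z'$ are $\lambda$-correlated standard Gaussian vectors with $0\le\lambda<1$, then $\mathbb E f(z)g(z')\le\|f\|_{L^{1+\lambda}}\|g\|_{L^{1+\lambda}}$, with norms under the Gaussian measure.*

**Lemma 2.4** (Arcsine Law, e.g., [15]). *For $0<\sigma<1$, a standard real Brownian motion has no zero in $[\sigma^2,1]$ with probability $\frac2\pi\arcsin\sigma$.*

## 3 Overview

**Theorem 3.1** (Main). *There is a universal constant $C$ such that the following holds. Let $0<\epsilon\le1/4$, let $n,M\ge d$, and suppose that*
$$M\le\epsilon^C\,d^2\,(d/n)^6 .$$
*Let $x$ be uniform on the unit sphere. There is a randomized adversary for Problem 1.2 against which every one-pass algorithm with $M$ bits outputs $z$ with $\mathrm{err}(z)>\epsilon$ with probability at least $0.9$. The same holds if the clean labels are $\langle a,x\rangle$ instead of $\langle a,x\rangle^2$.*

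The hypotheses imply $d\ge\epsilon^{-C}$. So we may assume that $d$ exceeds any fixed power of $1/\epsilon$. Each stage of the hard stream will have the following form.

**Definition 3.2** (Hidden-Direction Model). A model of radius $R\ge2$ consists of a law $\pi$ on a Euclidean space and a measurable family of laws $\nu_s$ on $[-R,R]$, each with first three moments $0,1,0$. For a unit vector $u$, a sample with hidden direction $u$ is a pair $(s,a)$ generated by
$$s\sim\pi,\qquad w\sim\nu_s,\qquad a=wu+(I-uu^\top)g,$$
where $g$ is an independent standard Gaussian vector.

The laws $\nu_s$ may be discrete, and ours will be. The first key lemma describes the adversary.

**Lemma 3.3** (Sorting Adversary). *Let $0<\epsilon\le1/4$. There are $K=O(\epsilon^{-4})$ and $\lambda\in(0,1)$ with $\lambda^{K-1}=1.2\epsilon$ such that the following holds for $d\ge2K$. Let $(e_1,\dots,e_{K-1},u_K)$ be a uniformly random orthonormal frame, and put*
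$$u_j=\sqrt{1-\lambda^2}\,e_j+\lambda u_{j+1}\ \ (j<K),\qquad x=u_1,\qquad E_j=\mathrm{span}(e_{<j})^\perp. \tag{1}$$
*There is a randomized rule that, given the frame and one clean sample, replaces the sample with overall probability $0.9\epsilon$ and attaches a tag in $\{1,\dots,K\}$. It has these properties.*

1. *The law of the tag does not depend on the frame.*
2. *Given the frame and the tag $j$, the output is a fixed function of $e_{<j}$ and one sample from a hidden-direction model in $E_j$ with direction $u_j$. This model has radius $\epsilon^{-2}$, and its laws $\pi,\nu_s$ depend only on $\epsilon$ and $j$.*

*This holds for both squared and linear labels.*

The second key lemma bounds what one block can teach a small memory.

**Lemma 3.4** (One Block). *There is a universal constant $C_0$ such that the following holds. Consider a hidden-direction model of radius $R$ in $\mathbb R^d$, and let $d^{-1/4}\le\alpha\le1/100$. Let $u$ have a density $f\le e^{\alpha d}$ on the sphere. Given $u$, let $X$ consist of $b\le R^{-C_0}d$ independent samples. If $W$ is a function of $X$ with at most $2^M$ values and $M\le\alpha^6d^2$, then*
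$$I(u;W)\le R^{C_0}\alpha^2d .$$

*Proof of Theorem 3.1.* Given $x$, the adversary draws the frame in (1) from its conditional law. It applies the rule of Lemma 3.3 independently to each sample and stably sorts the results by tag. If more than $\epsilon n$ samples would be replaced, it leaves the data untouched. This has probability $e^{-\Omega(\epsilon n)}\le0.01$, so we analyze the process without this exception.

Fix the algorithm's random string and all the tags. The frame remains uniform. In particular, given $e_{<j}$, the vector $u_j$ is uniform on the unit sphere of $E_j$. We call the samples with tag $j$ *stage $j$*.

**Parameters.** Let $R=\epsilon^{-2}$ and $\alpha=\epsilon^{C_1}d/n$, where $C_1$ is a large constant, and take $C=6C_1+1$. Then $d\le M\le\alpha^6d^2/4$. Every $D=\dim E_j$ lies in $[d/2,d]$, so $M\le\alpha^6D^2$ and $D^{-1/4}\le\alpha\le1/100$.

Cut each stage into blocks of $b=\lfloor R^{-C_0}d/2\rfloor$ samples, with one shorter block if needed. The number of blocks is
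$$T\le n/b+K\le\epsilon^{-O(1)}n/d .$$

**A stopped transcript.** We build a transcript $\Pi$ for the analysis. Before each block, and once more at the end of stage $K$, we perform a test. In stage $j$, let $f$ be the density of $u_j$ given $e_{<j}$ and the current transcript. It exists because the transcript takes finitely many values. Let $S=\{f>e^{\alpha d/4}\}$.

The test appends *stop* if $u_j\in S$ or $\int_Sf>1/2$, and appends *go* otherwise. After *stop*, nothing more is appended. After *go*, we append the algorithm's state at the end of the next block, if there is one. The test has two consequences.

- After *go*, the posterior density of $u_j$ is at most $2e^{\alpha d/4}\le e^{\alpha D}$.
- After *stop*, the posterior has relative entropy at least $\alpha d/8-1$ from the uniform law. Indeed, if $\int_Sf>1/2$, the posterior is still $f$, and we use $f\log f\ge-1$ outside $S$. Otherwise the new density exceeds $e^{\alpha d/4}$ on its support.

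**Information in the transcript.** Let $\Pi_j$ be the transcript at the end of stage $j$, and let $I_j=I(u_j;\Pi_j\mid e_{<j})$.

Within a stage, a test adds at most $1$ to this information. Given $e_{<j}$ and a transcript ending in *go*, the next recorded state is a function of one fresh block. By Lemma 3.4, it adds at most $R^{C_0}\alpha^2d$.

Changing stages adds nothing. Given $(e_{<j},u_j)$, the transcript $\Pi_j$ is independent of the rest of the frame, and $u_j$ is a function of $(e_j,u_{j+1})$. Hence
$$I(u_{j+1};\Pi_j\mid e_{\le j})\le I\big((e_j,u_{j+1});\Pi_j\mid e_{<j}\big)=I_j .$$

It follows that $I_j\le(T+1)(R^{C_0}\alpha^2d+1)$ for every $j$. On the other hand, $I_j$ is the expected relative entropy of the posterior of $u_j$ from the uniform law. So $I_j\ge(\alpha d/8-1)\Pr[\text{stop in stage }j]$. Summing over $j$,
$$\Pr[\text{stop}]\le\frac{K(T+1)(R^{C_0}\alpha^2d+1)}{\alpha d/8-1}\le\epsilon^{-O(1)}\,\frac{\alpha n}{d}\le0.01$$
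for large enough $C_1$.

**The error.** Condition on $e_{<K}$ and on a final transcript with no *stop*. The output $z$ is then fixed, and $u_K$ has density at most $e^{\alpha D}$, where $D=\dim E_K$. Let $\hat z\in E_K$ be a unit vector whose span contains $P_{E_K}z$. By the standard bound on spherical caps,
$$\Pr\big[|\langle\hat z,u_K\rangle|>1/2\big]\le2e^{\alpha D-D/8}\le0.01 .$$
By (1), $P_{E_K}x=1.2\epsilon\,u_K$. Outside the event above, we therefore have $\mathrm{err}(z)\ge1.2\epsilon\cdot\sqrt3/2>\epsilon$. The three exceptional events have total probability at most $0.03$. $\square$

## 4 The Sorting Adversary

This section proves Lemma 3.3. Set
$$\sigma=1.2\epsilon,\qquad\beta=0.9\epsilon,\qquad K=1+\Big\lceil\frac{20\log(1/\sigma)}{\epsilon\beta^2}\Big\rceil,\qquad h=\frac{\log(1/\sigma)}{K-1},\qquad\lambda=e^{-h}.$$
For $a\in\mathbb R^d$, let $\tau(a)$ be the first $j\le K$ with $|\langle a,u_j\rangle|\le\beta$. Put $\tau(a)=\infty$ if there is none. We first show that almost all samples can be released.

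**Lemma 4.1.** *For $a\sim\mathcal N(0,I)$, the law of $\tau(a)$ does not depend on the frame, and $p:=\Pr[\tau(a)<\infty]\ge1-\beta$.*

*Proof.* By (1), $\langle u_i,u_j\rangle=e^{-h|i-j|}$. So $(\langle a,u_j\rangle)_{j\le K}$ has the law of the stationary Ornstein–Uhlenbeck process $\xi_t=e^tB_{e^{-2t}}$ at the times $0,h,\dots,\log(1/\sigma)$. This proves the first claim.

By Lemma 2.4, $\xi$ has no zero in $[0,\log(1/\sigma)]$ with probability $\frac2\pi\arcsin\sigma$. This is at most $0.78\epsilon$, because $\sigma\le0.3$. If there is a zero, apply the strong Markov property at the first one. The value at the next grid time is a centered Gaussian of variance at most $2h$. Its absolute value exceeds $\beta$ with probability at most $2h/\beta^2\le0.1\epsilon$. Thus $1-p\le0.88\epsilon\le\beta$. $\square$

A released sample has almost no component along $u_j$. The outliers supply the missing variance.

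**Lemma 4.2.** *For $|w|\le\beta$ there is a two-point law $\eta_w$ on $[-\epsilon^{-2},\epsilon^{-2}]$, depending continuously on $w$, such that $(1-\beta)\delta_w+\beta\eta_w$ has first three moments $0,1,0$.*

*Proof.* The required moments of $\eta_w$ are
$$m_1=-\frac{(1-\beta)w}{\beta},\qquad m_2=\frac{1-(1-\beta)w^2}{\beta},\qquad m_3=-\frac{(1-\beta)w^3}{\beta}.$$
Since $\beta\le0.225$, we have $|m_1|,|m_3|\le1$ and $4\le m_2\le1/\beta$. So the required variance $k_2=m_2-m_1^2$ lies in $[3,1/\beta]$. The required third central moment $k_3=m_3-3m_1k_2-m_1^3$ satisfies $|k_3|\le4k_2$.

The roots of $t^2-(k_3/k_2)t-k_2$ have opposite signs and absolute value at most $4+\sqrt{k_2}$. The mean-zero law on these two roots has second moment $k_2$ and third moment $k_3$. Shift it by $m_1$. The resulting atoms have absolute value at most $5+\beta^{-1/2}\le\epsilon^{-2}$. $\square$

---

**Algorithm 1** Corrupting and Tagging One Sample

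**Input:** the frame and a clean sample $(a,y)$.

1. If $\tau(a)<\infty$, then with probability $(1-\beta)/p$ return $(a,y)$ with tag $\tau(a)$.
2. If nothing was returned, draw a fresh $a'\sim\mathcal N(0,I)$ conditioned on $\tau(a')<\infty$. Let $y'$ be its clean label, let $j=\tau(a')$, and let $w=\langle a',u_j\rangle$.
3. Draw $w'\sim\eta_w$ and return $\big(a'+(w'-w)u_j,\ y'\big)$ with tag $j$.

---

*Proof of Lemma 3.3.* Line 1 is well defined by Lemma 4.1, and it returns with probability exactly $1-\beta$. Let $\bar a=a$ in that case, and let $\bar a=a'$ otherwise. In both cases $\bar a$ is a standard Gaussian conditioned on $\tau<\infty$. So $\bar a$ is independent of whether the sample was replaced. The tag is $\tau(\bar a)$, which proves the first property.

Condition on the tag $j$, and let
$$s=\big(\langle\bar a,e_1\rangle,\dots,\langle\bar a,e_{j-1}\rangle,\langle\bar a,u_j\rangle\big)\in\mathbb R^j .$$
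Each of $u_1,\dots,u_j$ is a fixed linear combination of $e_1,\dots,e_{j-1},u_j$. Therefore the event $\{\tau(\bar a)=j\}$ and the number $\langle\bar a,x\rangle$ are fixed functions of $s$. So the law $\pi$ of $s$ does not depend on the frame. Moreover, the component of $\bar a$ in $E_j\cap u_j^\perp$ is a standard Gaussian independent of $s$.

Given $s$, the component of the returned vector along $u_j$ has law $\nu_s=(1-\beta)\delta_{s_j}+\beta\eta_{s_j}$. By Lemma 4.2, the pair formed by $s$ and the projection of the returned vector onto $E_j$ is a sample from a hidden-direction model of radius $\epsilon^{-2}$. The label and the component in $E_j^\perp$ are determined by $s$ and $e_{<j}$. $\square$

Given the frame, the outputs of Algorithm 1 before sorting are i.i.d. from a law within total variation distance $\beta$ of the clean law. This is the setting of Proposition 1.5.

## 5 The Information in One Block

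This section proves Lemma 3.4. We write $A\lesssim B$ if $A\le R^{c_1}B$ for a universal constant $c_1$ that does not depend on $C_0$. The constant $C_0$ is chosen last. The hypotheses give $\alpha^4d\ge1$ and $d\ge10^8$.

**Smoothing.** Fix $c\in(0,1)$. In Definition 3.2, replace $w$ by $cw+\sqrt{1-c^2}\,g'$ with an independent $g'\sim\mathcal N(0,1)$. It suffices to prove the lemma for this smoothed model, with a bound independent of $c$.

To see this, couple the smoothed blocks $X_c$ so that $X_c\to X$ almost surely as $c\to1$. The Borel sets whose boundary is null for the law of $X$ form an algebra that generates the Borel $\sigma$-field. So for any $\zeta>0$ there is a map $W'$, with the same set of values as $W$, that is continuous at almost every $X$ and satisfies $\Pr[W'(X)\ne W(X)]\le\zeta$. For $c$ close to $1$ we get $\Pr[W'(X_c)\ne W(X)]\le2\zeta$. By Fano's inequality, $I(u;W(X))$ then exceeds $I(u;W'(X_c))$ by at most a quantity that tends to $0$ with $\zeta$.

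From now on $X=(s_i,a_i)_{i\le b}$ is the smoothed block. Let $Q$ be the law under which all $s_i\sim\pi$ and $a_i\sim\mathcal N(0,I)$ are independent. Let $\ell_s$ be the density of the smoothed $\nu_s$ with respect to $\mathcal N(0,1)$. It is positive and bounded. Given $u$, the density of $X$ with respect to $Q$ is
$$L_u(X)=\prod_{i\le b}\ell_{s_i}(\langle a_i,u\rangle).$$
For a density $\varphi$ on the sphere, put $L_\varphi=\mathbb E_{u\sim\varphi}L_u$. For $|r|<1$ and $t\in\mathbb R$, define
$$H_s(r,t)=\mathop{\mathbb E}_{g\sim\mathcal N(0,1)}\ell_s\big(t+\sqrt{1-r^2}\,g\big),\qquad\Lambda(r)=\mathbf 1\{r^2>\tfrac12\}\log\frac1{1-r^2}.$$

The next two estimates are proved in Appendix A. The first is the only place where moment matching is used.

**Lemma 5.1.** *We have $\log H_s(r,t)\lesssim r^4+\Lambda(r)+\min\{t^2,t^4\}$. For unit vectors $u\neq\pm u'$ with $\rho=\langle u,u'\rangle$, we have $\log\mathbb E_Q[L_uL_{u'}]\lesssim b(\rho^4+\Lambda(\rho))$.*

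**Lemma 5.2.** *Let $\varphi$ be a density on the sphere with $\|\varphi\|_{L^2}=e^{\kappa d}$, and let $u,u'\sim\varphi$ be independent.*

*(a) If $\dim V\le d/100$, then $\mathbb E\exp\big(d\,\Lambda(\|P_Vu\|)/100\big)\le1+e^{\kappa d-d/20}$.*

*(b) If $r\ge16\kappa$, then $\Pr[|\langle u,u'\rangle|>r]\le2e^{-dr^2/100}$.*

We now choose a weak side observation $v$ of $u$. It shares little information with $X$. Yet once $v$ is known, $X$ does not help to locate the rest of $u$ in any small subspace.

**Lemma 5.3.** *There is a random vector $v$, independent of $X$ given $u$, with the following properties. Let $\varphi$ and $\mu$ be the density and mean of $u$ given $v$.*

*(a) $\mathbb E\|\varphi\|_{L^2}\le e^{2\alpha d}$, $\ \mathbb E\|\mu\|^4\lesssim\alpha^2$, and $I(v;X)\lesssim\alpha^4d$.*

*(b) If $V$ is a subspace of dimension at most $2\alpha^4d$ that is a function of $(v,X)$ and independent randomness, then $\mathbb E\|P_V(u-\mu)\|^2\lesssim\alpha^2$.*

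*Proof.* Let $v_\theta=\theta d\,u+B_{\theta d}$, where $B$ is an independent Brownian motion in $\mathbb R^d$. We prove (a) for every $\theta\le2\alpha$, and then choose $\theta$ for (b).

**Part (a).** Relative to pure noise, the likelihood ratio of $v_\theta$ given $u$ is $Z_u=\exp(\langle v_\theta,u\rangle-\theta d/2)$. Its second moment under pure noise is $e^{\theta d}$. By Bayes' rule and Jensen's inequality,
$$\mathbb E\|\varphi\|_{L^2}=\mathbb E_{\rm noise}\|fZ\|_{L^2}\le\big(\|f\|_{L^2}^2e^{\theta d}\big)^{1/2}\le e^{2\alpha d}.$$
Write $\|\varphi\|_{L^2}=e^{\kappa d}$, so that $\kappa\ge0$. Markov's inequality gives $\Pr[\kappa>2\alpha+t]\le e^{-td}$, and hence $\mathbb E\kappa^4\lesssim\alpha^4$. Also $\mathbb Ee^{\kappa d-d/20}\le1$.

Fix $v_\theta$, and let $\rho$ be the inner product of two independent draws from $\varphi$. Lemma 5.2(b) gives $\|\mu\|^2=\mathbb E\rho\lesssim\kappa+d^{-1/2}$. Averaging over $v_\theta$ gives $\mathbb E\|\mu\|^4\lesssim\alpha^2$.

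Given $v_\theta$, the block has density $L_\varphi$. For large $C_0$, Lemma 5.1 and Cauchy–Schwarz give
$$\mathrm{KL}(L_\varphi Q\,\|\,Q)\le\log\mathbb E_QL_\varphi^2\le\log\mathbb Ee^{d(\rho^4+\Lambda(\rho))/400}\le\tfrac12\log\mathbb Ee^{d\rho^4/200}+\tfrac12\log\mathbb Ee^{d\Lambda(\rho)/200}.$$
In the first term, split at $|\rho|=16\kappa$ and integrate the tail in Lemma 5.2(b). This gives $\mathbb Ee^{d\rho^4/200}\le e^{d(16\kappa)^4}+3$. In the second term, use Lemma 5.2(a) with a one-dimensional $V$. The divergence is therefore $\lesssim1+\kappa^4d+e^{\kappa d-d/20}$. Its average over $v_\theta$ is an upper bound on $I(v_\theta;X)$. So $I(v_\theta;X)\lesssim\alpha^4d$.

**Part (b).** Put $\psi(\theta)=\mathbb E\|\mathbb E[u\mid v_\theta]\|^2$ and $\psi_X(\theta)=\mathbb E\|\mathbb E[u\mid v_\theta,X]\|^2$. Then $\psi_X\ge\psi$, and $\psi\lesssim\alpha$ on $[0,2\alpha]$ by part (a). Since $I(v_\theta;X)=I(u;v_\theta)-I(u;v_\theta\mid X)$, Lemma 2.2 gives
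$$\int_0^{2\alpha}(\psi_X-\psi)=\frac2d\,I(v_{2\alpha};X)\lesssim\alpha^4 .$$
Consequently,
$$\int_0^\alpha\big[\psi_X(\theta+\alpha^2)-\psi(\theta)\big]d\theta\le\int_0^{2\alpha}(\psi_X-\psi)+\int_\alpha^{\alpha+\alpha^2}\psi\lesssim\alpha^3 .$$
Choose $\theta\in[0,\alpha]$ with $\psi_X(\theta+\alpha^2)-\psi(\theta)\lesssim\alpha^2$. Set $v=v_\theta$, $v'=v_{\theta+\alpha^2}$ and $\mu'=\mathbb E[u\mid v',X]$.

The endpoint $v'$ is a sufficient statistic for $(v,v')$, so $\mu'=\mathbb E[u\mid v,v',X,V]$. Therefore
$$\mathbb E\|P_V(u-\mu)\|^2=\mathbb E\|P_V(u-\mu')\|^2+\mathbb E\|P_V(\mu'-\mu)\|^2 .$$
The last term is at most $\mathbb E\|\mu'-\mu\|^2=\psi_X(\theta+\alpha^2)-\psi(\theta)\lesssim\alpha^2$. The other term is at most the mean squared error of the estimator $P_V(v'-v)/(\alpha^2d)$ of $P_Vu$. The Brownian increment is independent of $V$, so this error is $\mathbb E[\dim V]/(\alpha^2d)\le2\alpha^2$. $\square$

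Fix this $v$, and let $m=\lceil\alpha^4d\rceil\le2\alpha^4d\le d/100$. Given $(v,X)$, draw replicas $u^1,\dots,u^m$ independently from the posterior of $u$. Each triple $(u^l,v,X)$ has the law of $(u,v,X)$. We show that the replicas are nearly independent given $v$ alone.

**Lemma 5.4.** *Let $J_l=I(u^l;u^{<l}\mid v)$. Then $\sum_{l\le m}J_l\lesssim m\alpha^2d$.*

*Proof.* Define
$$V_l=\mathrm{span}(\mu,u^1,\dots,u^{l-1}),\qquad r_l=\|P_{V_l}u^l\|,\qquad t_{il}=\langle a_i,P_{V_l}u^l\rangle .$$
The posterior has a density, so $r_l<1$ almost surely.

**A comparison law.** Condition on $v$. With respect to $\varphi^{\otimes m}\otimes Q$, the joint density of the replicas and $X$ is $L_\varphi^{-(m-1)}\prod_lL_{u^l}$. We compare it with
$$G=\prod_{l\le m}\prod_{i\le b}\frac{\ell_{s_i}(\langle a_i,u^l\rangle)}{H_{s_i}(r_l,t_{il})}.$$
For fixed replicas, $\mathbb E_QG=1$. Indeed, under $Q$ and given $(s_i,P_{V_l}a_i)$, we have $\langle a_i,u^l\rangle\sim\mathcal N(t_{il},1-r_l^2)$. So the factor with index $(i,l)$ has conditional mean $1$, while the factors $(i,l')$ with $l'<l$ are determined. We can thus integrate out $l=m,\dots,1$ in turn.

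Hence $G$ defines a joint law under which the replicas have law $\varphi^{\otimes m}$. The sum $\sum_lJ_l$ is the divergence of their true law from $\varphi^{\otimes m}$, averaged over $v$. By data processing,
$$\sum_lJ_l\le\sum_{l,i}\mathbb E\log H_{s_i}(r_l,t_{il})-(m-1)\,\mathbb E\log L_\varphi(X)\le\sum_{l,i}\mathbb E\log H_{s_i}(r_l,t_{il}). \tag{2}$$
The last step holds because $\mathbb E\log L_\varphi(X)$ is an average of relative entropies. The sum $\sum_lJ_l$ is finite because $\ell_s$ is bounded.

**Bounding the terms.** We apply Lemma 5.1 to (2). Since $\mu\in V_l$, we can write $P_{V_l}u^l=\mu+\delta_l$ with $\delta_l=P_{V_l}(u^l-\mu)$ and $\|\delta_l\|\le2$. Given $(v,X)$, the subspace $V_l$ is independent of $u^l$. So Lemma 5.3(b) gives $\mathbb E\|\delta_l\|^2\lesssim\alpha^2$. In particular,
$$\mathbb Er_l^4\lesssim\mathbb E\|\mu\|^4+\mathbb E\|\delta_l\|^2\lesssim\alpha^2. \tag{3}$$

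Next, $t_{il}=\langle a_i,\mu\rangle+\langle a_i,\delta_l\rangle$. Considering which summand is larger gives
$$\min\{t_{il}^2,t_{il}^4\}\le16\langle a_i,\mu\rangle^4+4\langle a_i,\delta_l\rangle^2 .$$
Given $u$, the vector $a_i$ is independent of $\mu$ and has fourth moment $\lesssim1$ in every direction. So $\mathbb E\langle a_i,\mu\rangle^4\lesssim\alpha^2$.

The vector $\delta_l$ may depend on $X$, so for it we use the operator norm. The matrix with rows $a_i$ has norm at most $R\sqrt b+\|\Gamma\|$, where $\Gamma$ is a $b\times d$ standard Gaussian matrix. The tail bound $\Pr[\|\Gamma\|>2\sqrt d+t]\le e^{-t^2/2}$ gives $\mathbb E(\|\Gamma\|^2-9d)_+=O(1)$. Thus $\mathbb E\sum_i\langle a_i,\delta_l\rangle^2\lesssim d\,\mathbb E\|\delta_l\|^2+1$, and
$$\sum_i\mathbb E\min\{t_{il}^2,t_{il}^4\}\lesssim\alpha^2d. \tag{4}$$

Finally, given $v$, apply Lemma 2.1 to the joint law of $(u^l,u^{<l})$ and the product of its two marginals. By Lemmas 5.2(a) and 5.3(a),
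$$\frac d{100}\,\mathbb E\Lambda(r_l)\le J_l+\mathbb E\log\big(1+\|\varphi\|_{L^2}e^{-d/20}\big)\le J_l+1. \tag{5}$$

Combining (2)–(5) gives
$$\sum_lJ_l\lesssim m\alpha^2d+\frac bd\sum_l(J_l+1).$$
Since $b/d\le R^{-C_0}$, for large $C_0$ the multiple of $\sum_lJ_l$ on the right is absorbed into the left side. $\square$

*Proof of Lemma 3.4.* Every replica has the same joint law with $(v,W)$ as $u$ does. By the chain rule,
$$m\,I(u;W\mid v)\le\sum_l\big[J_l+I(u^l;W\mid u^{<l},v)\big]=\sum_lJ_l+I(u^1,\dots,u^m;W\mid v)\le\sum_lJ_l+M .$$
Since $M/m\le\alpha^2d$, Lemma 5.4 gives $I(u;W\mid v)\lesssim\alpha^2d$. Lemma 5.3(a) then gives
$$I(u;W)\le I(v;X)+I(u;W\mid v)\lesssim\alpha^2d .$$
Taking $C_0$ large enough completes the proof. $\square$

## 6 Conclusions and Future Directions

For constant $\epsilon$, one pass over $\widetilde O(d)$ corrupted samples in arbitrary order cannot reach error $\epsilon$ without $\widetilde\Omega(d^2)$ bits of memory. Up to logarithms, this is the cost of storing the input. So the guarantee of [1], which holds for any order of the samples, has no low-memory one-pass counterpart.

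Three questions remain. First, we have not shown that error $O(\epsilon)$ is attainable with small memory in arbitrary order, so the true error floor could be higher. Second, our bound says nothing beyond $n\approx d^{7/6}$, and we do not know whether the exponent $6$ is optimal. Third, our proof covers only one pass. A second pass would begin with the revealed components of $x$ already available, so a bound for several passes needs a different ordering.

## References

[1] Anonymous. Outlier-robust phase retrieval in nearly-linear time. Submission to NeurIPS, 2024.

[2] A. Buna and P. Rebeschini. Robust gradient descent for phase retrieval. In *AISTATS*, 2025.

[3] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

[4] S. Das and J. Batra. Tractable Gaussian phase retrieval with heavy tails and adversarial corruption with near-linear sample complexity. arXiv:2601.18245.

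[5] I. Diakonikolas, G. Iakovidis, D. M. Kane, and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

[6] I. Diakonikolas, D. M. Kane, A. Pensia, and T. Pittas. Streaming algorithms for high-dimensional robust statistics. In *ICML*, 2022.

[7] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

[8] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

[9] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

[10] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

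[11] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[12] A. Jambulapati, J. Li, and K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. In *NeurIPS*, 2020.

[13] P. Kacham and D. P. Woodruff. Approximating the top eigenvector in random order streams. arXiv:2412.11963.

[14] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[15] P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

[16] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[17] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[18] OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math, 2026.

[19] E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332.

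[20] R. Raz. A time-space lower bound for a large class of learning problems. In *FOCS*, 2017.

[21] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. In *STOC*, 2019.

## A Omitted Proofs in Section 5

*Proof of Lemma 5.1.* Let $k_w(r,t)$ be the ratio at $w$ of the densities of $\mathcal N(t,1-r^2)$ and $\mathcal N(0,1)$:
$$k_w(r,t)=\frac1{\sqrt{1-r^2}}\exp\Big(\frac{2wt-t^2-r^2w^2}{2(1-r^2)}\Big)\le\frac{e^{w^2/2}}{\sqrt{1-r^2}} .$$
The Ornstein–Uhlenbeck kernel is reversible, so $\ell_s(y)=\mathbb E_{w\sim\nu_s}k_w(c,cy)$. Averaging over $y\sim\mathcal N(t,1-r^2)$ gives
$$H_s(r,t)=\mathbb E_{w\sim\nu_s}k_w(cr,ct).$$

Let $\zeta=\max\{|r|,|t|\}$. If $\zeta>1/(2R)$, then $r^4+\min\{t^2,t^4\}\ge(2R)^{-4}$, while $\log H_s\le R^2/2+1+\Lambda(r)$. The first claim follows in this case.

Now let $0<\zeta\le1/(2R)$; the case $\zeta=0$ is trivial. The function $F(z)=\mathbb E_{w\sim\nu_s}k_w(zr,zt)$ is holomorphic and bounded by a universal constant on the complex disc $|z|\le1/(2R\zeta)$. Its Taylor coefficient of order $j$ is the expectation of a polynomial in $w$ of degree at most $j$. For $j\le3$, this coefficient is unchanged if $\nu_s$ is replaced by $\mathcal N(0,1)$, for which $F\equiv1$. So $F-1$ vanishes to order four at $0$. The Schwarz lemma gives $|F(c)-1|=O((2R\zeta)^4)\lesssim r^4+t^4$. Since $|t|\le1$, this proves the first claim.

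For the second claim, consider one sample with hidden direction $u'$. Given $s$ and its unsmoothed coordinate $w'$, we have $\langle a,u\rangle\sim\mathcal N(c\rho w',1-c^2\rho^2)$. Hence
$$\mathbb E_Q[L_uL_{u'}]=\big(\mathbb E_{s,w'}H_s(c\rho,c\rho w')\big)^b .$$
Now apply the first claim and $|w'|\le R$. $\square$

*Proof of Lemma 5.2.* (a) Let $k=\dim V\ge1$, $r=\|P_Vu\|$ and $q=\lfloor d/4\rfloor$. Under the uniform law, $1-r^2\sim\mathrm{Beta}(\frac{d-k}2,\frac k2)$. Therefore
$$\mathbb E_{\rm unif}(1-r^2)^{-q}=\prod_{i=1}^q\frac{d/2-i}{(d-k)/2-i}\le1.03^q .$$
It follows that
$$\mathbb E_{\rm unif}\big[(1-r^2)^{-d/50}\,\mathbf 1\{r^2>\tfrac12\}\big]\le2^{d/50-q}\,1.03^q\le e^{-d/10}.$$
By Cauchy–Schwarz, $\mathbb E_\varphi[(1-r^2)^{-d/100}\mathbf 1\{r^2>\frac12\}]\le e^{\kappa d-d/20}$, which proves (a).

(b) We may assume $r\le1$. Extend $\varphi$ to $\mathbb R^d$ by $\varphi(z)=\varphi(z/\|z\|)$. This is a density with respect to the Gaussian measure, with the same $L^p$ norms. For $0\le\lambda\le1/2$, interpolation between $L^1$ and $L^2$ gives $\|\varphi\|_{L^{1+\lambda}}\le e^{2\lambda\kappa d}$.

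Let $z,z'$ be independent draws from this density. Writing out the joint density of a $\lambda$-correlated pair, Lemma 2.3 becomes
$$(1-\lambda^2)^{-d/2}\;\mathbb E\exp\Big(\frac{2\lambda\langle z,z'\rangle-\lambda^2(\|z\|^2+\|z'\|^2)}{2(1-\lambda^2)}\Big)\le e^{4\lambda\kappa d}.$$
The radii are independent of the directions $u,u'$, and they satisfy $\mathbb E\|z\|^2=d$ and $(\mathbb E\|z\|)^2\ge d/2$. Apply Jensen's inequality to the radii, and then Markov's inequality:
$$\Pr[\langle u,u'\rangle>r]\le\exp\big(d\,(4\lambda\kappa+\tfrac43\lambda^2-\tfrac12\lambda r)\big).$$
With $r\ge16\kappa$ and $\lambda=3r/32$, the exponent is at most $-3dr^2/256\le-dr^2/100$. For the other tail, replace the second copy of $\varphi$ by its reflection. $\square$

## B Upper Bounds

### B.1 Quadratic Memory Suffices in Any Order

*Proof of Proposition 1.4.* Let $c=0.06$, so that $\Pr[|g|\le c]\le0.05$ for $g\sim\mathcal N(0,1)$. Choose $N=C'd$ stream positions uniformly without replacement. Store the samples there that satisfy $\|a\|^2\le100d$ and $|y|\le100d$. Round them so that $y-\langle a,z\rangle^2$ changes by less than $c^2\Delta/3$ for every unit $z$. This takes $O(d^2\log(d/\Delta))$ bits. Say that $z$ *fits* a stored sample if $|y-\langle a,z\rangle^2|\le c^2\Delta/2$. Output a unit vector that fits the most samples.

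The chosen positions correspond to a uniformly random set of original indices, independent of the data. For large $C'$, the following hold with probability $0.9$:

- At most $0.3N$ chosen samples are outliers.
- At most $0.05N$ chosen clean samples are discarded.
- Every slab $\{a:|\langle a,e\rangle|\le c\}$ with $\|e\|=1$ contains at most $0.1N$ chosen clean samples. This uses uniform convergence, since slabs have VC dimension $O(d)$.

Then $x$ fits at least $0.65N$ samples. Let $z$ be a unit vector with $\mathrm{err}(z)>\Delta$. A clean sample outside the two slabs in the directions $x\pm z$ satisfies
$$|y-\langle a,z\rangle^2|\ge c^2\|x-z\|\|x+z\|\ge c^2\Delta .$$
So $z$ fits at most $0.5N$ samples and is not the output. $\square$

### B.2 Nearly Linear Memory Suffices Before Sorting

Here $\|\cdot\|_{S_q}$ is the Schatten norm. Let $P_x$ be the clean law and $P$ the sampling law. Write $P=G+B$, where $G=\min\{P,P_x\}$, so that both $B$ and $P_x-G$ have mass at most $\epsilon_0$. We fix a small universal $\delta>0$ and then take $\epsilon_0$ small enough in terms of $\delta$. Constants in $O(\delta)$ do not depend on $\delta$.

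**Lemma B.1.** *Let $\xi\in\mathbb R^d$ be random with $\|\xi\|^2\le L$, and let $\Sigma=\mathbb E\xi\xi^\top$. Let $A$ be the product of $p\ge\log d$ independent empirical versions of $\Sigma$, each from $N\ge3pL/\|\Sigma\|$ samples. Then*
$$\mathbb E\|A-\Sigma^p\|_F^2\le\frac{6pL}{N\|\Sigma\|}\,\|\Sigma^p\|_F^2 .$$

*Proof.* The map $\Phi(Y)=\mathbb E[\xi\xi^\top Y\xi\xi^\top]$ is completely positive and self-adjoint, and $\Phi(I)\preceq L\|\Sigma\|I$. So its norm is at most $L\|\Sigma\|$ on $S_\infty$, on $S_1$ by duality, and on every $S_q$ by interpolation.

Let $A_j$ be the product of the rightmost $j$ factors, and let $Y_j=\mathbb EA_jA_j^\top$ with $Y_0=I$. Then $Y_j\preceq\Sigma Y_{j-1}\Sigma+\Phi(Y_{j-1})/N$. Put $q_j=p/j$, with $q_0=\infty$. Hölder's inequality and $d^{1/p}\le e$ give
$$\|Y_j\|_{S_{q_j}}\le\big(\|\Sigma\|_{S_{2p}}^2+eL\|\Sigma\|/N\big)\,\|Y_{j-1}\|_{S_{q_{j-1}}}.$$
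Hence $\mathbb E\|A\|_F^2\le\|\Sigma^p\|_F^2\,(1+eL/(N\|\Sigma\|))^p$. Subtract $\|\mathbb EA\|_F^2=\|\Sigma^p\|_F^2$, and use $e^t\le1+2t$ on $[0,1]$. $\square$

The product of $A$ with a vector can be computed in one pass while storing two vectors.

**Lemma B.2.** *With $\widetilde O(d)$ samples and probability $0.99$, a one-pass algorithm finds a set $F\subseteq\{a:\|a\|^2\le d/\epsilon_0\}$, described by polylogarithmically many vectors and thresholds, such that $P_x-G|_F$ has mass at most $3\epsilon_0$ and $\int_Faa^\top dB\preceq O(\delta)I$.*

*Proof.* Start from the ball $F_0=\{\|a\|^2\le d/\epsilon_0\}$, and maintain the invariant $G(F_0\setminus F)\le B(F_0\setminus F)$. It gives the bound $3\epsilon_0$, and hence $\int_Faa^\top dG\succeq(1-\delta)I$ by Cauchy–Schwarz. So it suffices to reach $\Sigma:=\int_Faa^\top dP\preceq(1+O(\delta))I$.

**One round.** Let $p=\lceil\delta^{-1}\log (2d)\rceil$, and let $A$ be as in Lemma B.1 for $\xi=a\mathbf 1_F(a)$. Compute $U=A\Gamma/\sqrt k$, where $\Gamma$ is a $d\times k$ standard Gaussian matrix and $k$ is polylogarithmic. Define the score
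$$h(a)=\|U^\top a\|^2/\|U\|_F^2\le\|a\|^2 .$$
For Gaussian $a$, the score has mean $1$ and satisfies $\Pr[h>t]\le2e^{-t/4}$.

Put $p_i=2^{-i}/i^2$. Choose a constant $i_0$ such that $\sum_{i\ge i_0}i^{-2}\le\delta$ and $2e^{-2^i/4}\le p_i/2$ for all $i\ge i_0$. Using $\widetilde O(d)$ fresh samples, flag each $i\in[i_0,\log_2(d/\epsilon_0)]$ for which $F\cap\{h>2^i\}$ has empirical mass at least $2p_i$. By Chernoff bounds, flagged sets have $P$-mass at least $p_i$, and unflagged sets have $P$-mass at most $4p_i$.

Let $F'=F\cap\{h\le2^i\}$ for the least flagged $i$, and let $F'=F$ if there is none. At most half of the removed mass belongs to $G$, so the invariant persists. Moreover,
$$\int_{F'}h\,dP\le1+2^{i_0}\epsilon_0+\sum_{i\ge i_0}2^{i+1}\cdot4p_i\le1+O(\delta). \tag{6}$$

**Progress.** Let $\Sigma'=\int_{F'}aa^\top dP$. For fixed $A$ and $a$, the inequality $\|A^\top a\|^2\le(1+\delta)\|U^\top a\|^2$ fails with probability $e^{-\Omega(\delta^2k)}$. By Markov's inequality, the points where it fails contribute at most $\delta\|A\|_F^2$ to $\int_F\|A^\top a\|^2dP$. Gaussian concentration gives $\|U\|_F^2\le(1+\delta)\|A\|_F^2$. Lemma B.1 with $N=\widetilde O(d)$ gives $\|A-\Sigma^p\|_F\le\delta\|\Sigma\|^{-1/2}\|\Sigma^p\|_F$. Each of these statements, and the Chernoff bounds above, can be made to fail with any prescribed inverse-polylogarithmic probability.

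The first two statements and (6) give $\|\Sigma'^{1/2}A\|_F\le(1+O(\delta))\|A\|_F$. Since $\Sigma'\preceq\Sigma$ and $\|\Sigma\|\ge1/2$, the third then gives
$$\mathrm{tr}(\Sigma'\Sigma^{2p})\le(1+O(\delta))\,\mathrm{tr}\,\Sigma^{2p}.$$
Put $q=2p+1$. For $0\preceq\Sigma'\preceq\Sigma$ we have $\mathrm{tr}\,\Sigma'^q\le\mathrm{tr}(\Sigma'\Sigma^{q-1})$ [12, Lemma 7]. With Hölder's inequality and $d^{1/q}\le e^\delta$, we obtain
$$\|\Sigma'\|_{S_q}^q\le e^{c_2\delta}\,\|\Sigma\|_{S_q}^{q-1}$$
for a universal $c_2$. So the potential $\log\|\Sigma\|_{S_q}-c_2\delta$ after a round is at most $1-1/q$ times its previous value. It starts at $O(\log(d/\epsilon_0))$ and falls below $\delta$ after polylogarithmically many rounds. A union bound over the rounds finishes the proof. $\square$

*Proof of Proposition 1.5.* Compute $F$ by Lemma B.2. As in [1], we then use a spectral initialization followed by gradient steps.

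**Initialization.** Let $\xi=a\mathbf 1\{a\in F,\ y\ge1\}$ and $\Sigma=\mathbb E_P\xi\xi^\top$. The clean matrix $\mathbb E[\mathbf 1\{y\ge1\}aa^\top]$ has an eigenvalue above $0.8$ along $x$, and its other eigenvalues are below $0.32$. By Lemma B.2, $\Sigma$ differs from it by $O(\delta)$ in operator norm.

Take $p=\lceil\log_2(d/\delta)\rceil$ and $N=\widetilde O(d)$ in Lemma B.1. With probability $0.99$, the matrix $A/\|\Sigma\|^p$ is within $O(\delta)$ of $xx^\top$ in Frobenius norm. For a fresh Gaussian vector $g$, the vector $z=Ag/\|Ag\|$ then has $\mathrm{err}(z)=O(\delta)$ with probability $0.98$. We may assume that it is close to $x$ rather than $-x$.

**Refinement.** Suppose that $\|z-x\|\le r$ for a known $r=O(\delta)$. For a sample $(a,y)$, let $\varrho$ be
$$\mathrm{sign}(\langle a,z\rangle)\sqrt{\max\{y,0\}}-\langle a,z\rangle,$$
clipped to $[-r/\delta,r/\delta]$. On a clean sample, $|\varrho|\le|\langle a,x-z\rangle|$. Also $\varrho=\langle a,x-z\rangle$, unless clipping occurs or $\langle a,x\rangle$ and $\langle a,z\rangle$ have different signs. These exceptions have probability $O(\delta)$.

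By Cauchy–Schwarz in each direction, the exceptions and the missing mass $P_x-G|_F$ change the mean of $\varrho a$ by $O(\sqrt\delta)\,r$. The outliers in $F$ contribute at most $(r/\delta)\sqrt{\epsilon_0\cdot O(\delta)}$. Hence
$$\big\|\mathbb E_P[\mathbf 1_F\,\varrho\,a]-(x-z)\big\|\le r/4 .$$

Let $T=\lceil\log_2(1/\Delta)\rceil$. The vectors $\mathbf 1_F\varrho a$ have norm $O(r\sqrt d)$. By the vector Hoeffding inequality, the average of $O(d\log T)$ fresh ones is within $r/4$ of its mean with probability $1-1/(100T)$. Adding this average to $z$ halves the bound $r$. After $T$ steps the error is at most $\Delta$. The total failure probability is at most $0.05$.

**Resources.** The algorithm uses $\widetilde O(d\log(1/\Delta))$ samples and stores polylogarithmically many vectors. It performs $\widetilde O(d)$ operations per sample. All stored numbers have magnitude $d^{O(\log d)}$. The estimates above tolerate absolute errors of $\Delta\,d^{-O(\log d)}$, because $\|\Sigma^p\|_F\ge2^{-p}$ and the Gaussian tail bound for $h$ holds for whichever matrix $U$ is stored. So $O(\log^2d+\log(1/\Delta))$ bits per number suffice. $\square$
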